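# A Sharp Gaussian Model for Non-uniform Randomized Sampling of Smooth Periodic Functions with Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $n$ variables, with mean zero and bounded norm in $H^{n+1}$, is sampled near a grid of size $h$. The nodes are displaced independently on a scale $\tau$, according to a known compactly supported density. The noise must not depend on the displacements, but it need not be centered, stationary or mixing. For $\tau\gg h^{n/2}$ we transform the sample into an observation of the function in an explicit Gaussian field. The error in total variation tends to zero uniformly over all noise sequences bounded by $M$. Every Gaussian noise level above $M/\pi$ is attained, and a converse simulation holds at every level below it. The same is true under convex constraints on the local empirical distributions of the noise, with a level given by the least Fisher information. We deduce the exact asymptotic error in $H^s$ for $n+2s>2$. We also show that displacements of the order of the grid size overcome all bounded noise sequences if and only if $n\ge3$.

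*AMS subject classification:* 62B15, 62G08, 68T05, 94A20.

*Keywords:* randomized sampling, dependent samples, Sobolev spaces, comparison of experiments, Parzen windows, convergence rates.

## 1 Introduction and Formal Setting

Suppose that a function $f$ of $n$ variables is to be recovered from a sample $\mathbf z=\{(x_i,y_i)\}$ with $y_i\approx f(x_i)$. In randomized sampling [18, 19], the point $x_i$ is a random displacement of a node $t_i$ near the grid point $hi$. For independent samples, Zhou, Shi and Zhou [18] proved that Parzen windows of order $J$ converge in $H^s$ at the rate $h^{n(J-s)/(n+2J)}$. They raised the problem of dependent samples.

We address this problem when the noise values may depend on one another in any way, so that the displacements are the only source of randomness on which we can rely. Rather than analyze one estimator, we identify the whole recovery problem with a Gaussian one, up to an arbitrarily small change of the noise level. We work on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and let the size of the displacements vary with $h$.

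**Definition 1.1** Let $1/h$ be a positive integer, $\mathcal I=\{0,\dots,1/h-1\}^n$ and $N=h^{-n}$. Let $p$ be a fixed, compactly supported, Riemann integrable probability density on $\mathbb R^n$. Let $0<\tau\le1$ and $|t_i-hi|\le\Delta$. For $f\in C(\mathbb T^n)$ and $\varepsilon\in\mathbb R^{\mathcal I}$, denote by $\mathbf P_{f,\varepsilon}$ the law of the sample
$$x_i=t_i+\tau\xi_i,\qquad y_i=f(x_i)+\varepsilon_i,\qquad i\in\mathcal I,$$
where the $\xi_i$ are independent with density $p$. The nodes, $p$, $\tau$ and the label $i$ of each pair are known.

A statement that is uniform in $\varepsilon$ also covers random noise with any joint law, provided that it is independent of $\{\xi_i\}$. Some such restriction is needed, since otherwise one could have $\varepsilon_i=g(x_i)$ for a smooth function $g$. A constant can be moved from $f$ to $\varepsilon$, so we assume $\int f=0$.

Let $f_k$ be the coefficients of $f$ in the orthonormal basis $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$. Throughout, $k$ ranges over $\mathbb Z^n\setminus\{0\}$. For a fixed $L>0$, put
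$$\|f\|_{H^s}^2=\sum_k|2\pi k|^{2s}f_k^2,\qquad \mathcal F^J=\Big\{f:\int f=0,\ \|f\|_{H^J}\le L\Big\},\qquad \mathcal F=\mathcal F^{n+1}.$$

The Fisher information of a probability measure $\nu$ on $\mathbb R$ is $I(\nu)=\int (q')^2/q$ if $\nu$ has an absolutely continuous density $q$, and is infinite otherwise.

**Definition 1.2** Let $\mathcal P$ be a convex, weakly compact set of probability measures on $\mathbb R$, at least one of which has finite Fisher information. Its *noise level* is
$$\kappa_*=\Big(\min_{\nu\in\mathcal P}I(\nu)\Big)^{-1/2}.$$
Partition $\mathcal I$ into boxes, called *blocks*, whose sides contain between $b$ and $2b$ indices. The class $\mathcal N_\delta$ consists of those $\varepsilon$ whose empirical distribution on every block is within $\delta$ of $\mathcal P$ in the bounded Lipschitz metric.

The main example is the *bounded case*, where $\mathcal P$ consists of all laws on $[-M,M]$. Then $[-M,M]^{\mathcal I}\subset\mathcal N_\delta$ for every choice of blocks, and Wirtinger's inequality for $\sqrt q$ gives $\kappa_*=M/\pi$. The laws with second moment at most $M^2$ give $\kappa_*=M$. A single heavy-tailed law is also allowed.

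**Definition 1.3** Let $\hat p(u)=\int p(x)e^{-2\pi\sqrt{-1}\,u\cdot x}dx$ and $\gamma_k=1-|\hat p(\tau k)|^2$. The *Gaussian model* at level $\kappa$ is the law $\mathbf Q_{f,\kappa}$ of the sequence
$$Y_k=f_k+\kappa\,h^{n/2}\gamma_k^{-1/2}G_k,$$
where the $G_k$ are independent standard normal variables.

Taylor's formula at the origin and the Riemann–Lebesgue lemma give
$$\gamma_k\asymp\min\{1,\tau^2|k|^2\}.\tag{1.1}$$
The covariance of this Gaussian noise is $\kappa^2h^n$ times the Green function of the random walk with steps $\tau(\xi-\xi')$, where $\xi,\xi'$ are independent with density $p$. It resembles white noise on scales below $\tau$ and a Gaussian free field on scales above $\tau$.

Unless stated otherwise, we assume that as $h\to0$,
$$\tau/h^{n/2}\to\infty,\qquad b/\log N\to\infty,\qquad \Delta+bh=o(\tau+\sqrt h).\tag{1.2}$$
The conditions on $b$ always hold for $b=\lceil h^{-1/3}\rceil$.

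## 2 Main Results

The first theorem compares the sample with the Gaussian model in both directions. The Markov kernels in it are randomized transformations that depend neither on $f$ nor on $\varepsilon$.

**Theorem 2.1** *Assume (1.2).*

(a) *For every $\kappa>\kappa_*$ there are $\delta>0$ and Markov kernels $\mathcal T_h$ such that*
$$\sup_{f\in\mathcal F}\ \sup_{\varepsilon\in\mathcal N_\delta}\big\|\mathcal T_h\mathbf P_{f,\varepsilon}-\mathbf Q_{f,\kappa}\big\|_{TV}\to0 .$$

(b) *For every $0<\kappa<\kappa_*$ and $\delta>0$ there are Markov kernels $\mathcal S_h$ and probability measures $\varpi_{f,h}$ on $\mathcal N_\delta$ such that*
$$\sup_{f\in\mathcal F}\Big\|\mathcal S_h\mathbf Q_{f,\kappa}-\int\mathbf P_{f,\varepsilon}\,d\varpi_{f,h}(\varepsilon)\Big\|_{TV}\to0 .$$

*In the bounded case, where $\kappa_*=M/\pi$, both statements hold with $[-M,M]^{\mathcal I}$ in place of $\mathcal N_\delta$.*

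By (a), every estimator, test or confidence set for the Gaussian model at a level above $\kappa_*$ can be used on the sample. For bounded losses its asymptotic risk is unchanged, whatever the noise sequence in $\mathcal N_\delta$. By (b), every minimax lower bound for such a loss at a level below $\kappa_*$ holds for the sample. This applies to all subsets of $\mathcal F$ and to all targets, including the inner products of partial derivatives mentioned in [18].

The kernel $\mathcal T_h$ does not use the blocks. If $\tau$ is fixed, as in [18], then $bh$ may tend to zero arbitrarily slowly. The ergodic theorem then shows that (a) applies to each stationary ergodic noise field that is independent of $\{\xi_i\}$ and has its marginal in $\mathcal P$.

For approximation in Sobolev spaces, put
$$a_k=|2\pi k|^{J-s},\qquad v_k=\frac{\kappa_*^2h^n|2\pi k|^{2s}}{\gamma_k},\qquad \Pi_h=\min_{x>0}\Big\{L^2x^2+\sum_kv_k(1-xa_k)_+^2\Big\},$$
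$$\sigma=\max\Big\{h^{\frac n{n+2J}},\ (h^n/\tau^2)^{\frac1{n+2J-2}}\Big\}.\tag{2.1}$$

**Theorem 2.2** *Assume (1.2). Let $0\le s<J$ be integers with $J\ge n+1$ and $n+2s>2$, and let $0<\eta<1$.*

(a) *There are $\delta>0$ and estimators $\hat f$ such that*
$$\sup_{f\in\mathcal F^J,\ \varepsilon\in\mathcal N_\delta}\mathbf P_{f,\varepsilon}\big\{\|\hat f-f\|_{H^s}^2>(1+\eta)\Pi_h\big\}\to0 .$$

(b) *For every $\delta>0$ and all estimators $\hat f$,*
$$\sup_{f\in\mathcal F^J,\ \varepsilon\in\mathcal N_\delta}\mathbf P_{f,\varepsilon}\big\{\|\hat f-f\|_{H^s}^2>(1-\eta)\Pi_h\big\}\to1 .$$

(c) *We have $\Pi_h\asymp\sigma^{2(J-s)}$. If $\tau/h^{n/(n+2J)}\to\infty$, then $\Pi_h$ is asymptotic to its value for white noise, that is, for $\gamma_k\equiv1$.*

*In the bounded case, $\mathcal N_\delta$ may be replaced by $[-M,M]^{\mathcal I}$.*

Thus, in this setting, the rate of [18] survives arbitrary dependence exactly when $\tau$ is at least of the order of the window width $h^{n/(n+2J)}$. Convergence itself needs much less randomization.

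**Corollary 2.3** *Let $M>0$, and of (1.2) assume only $\Delta=o(\tau+\sqrt h)$. Estimators that converge to $f$ in $L^2$ in probability, uniformly over $f\in\mathcal F$ and $\varepsilon\in[-M,M]^{\mathcal I}$, exist if and only if $\tau/h^{n/2}\to\infty$. For $\tau=h$ they exist if and only if $n\ge3$.*

When only the order of the error matters, a centered Parzen window suffices, and the noise may also react to earlier samples. Let $\mathcal V_T$ be the span of the $e_k$ with $0<|k|\le T$. Let $\Phi_\sigma$ be the reproducing kernel of $\mathcal V_{1/\sigma}$ for the inner product $\sum_i\operatorname{Cov}(u(x_i),v(x_i))$, which is nondegenerate for small $h$. Set
$$f_{\mathbf z,\sigma}(x)=\sum_{i\in\mathcal I}y_i\big\{\Phi_\sigma(x,x_i)-\mathbf E\,\Phi_\sigma(x,x_i)\big\}.$$

**Proposition 2.4** *Assume (1.2). Let $1\le s<J$ and $J\ge n+1$, let $f\in\mathcal F^J$, and define $\sigma$ by (2.1). Suppose that, in some fixed order, the pairs $(\xi_i,y_i)$ are adapted to a filtration $(\mathcal A_i)$, with $\xi_i$ independent of $\mathcal A_{i-1}$ and $|y_i|\le M$. Suppose also that $\mathbf E(y_i-f(x_i)\mid\mathcal A_{i-1},\xi_i)$ is $\mathcal A_{i-1}$-measurable. Then, for small $h$,*
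$$\mathbf E\|f_{\mathbf z,\sigma}-f\|_{H^s}^2\le C\sigma^{2(J-s)},$$
*where $C$ depends only on $n,p,J,s,L,M$.*

This includes the noise model of [18], in which the law of the noise may vary with $x_i$. Theorem 2.1 does not cover that feature.

Theorem 2.1 is proved in Section 4, and the other statements in Section 5.

Earlier bounds for dependent samples in learning theory, such as [16], assume mixing. Long memory slows convergence on a regular grid [9], while i.i.d. sampling points remove much of this effect [6, 17]. Equivalence with a Gaussian model is known for independent errors [4, 7, 14], for local medians of such errors [5], and for fractional Gaussian errors [15]. Several of these results need less smoothness than ours and have no gap in the noise level, but all use a stochastic model for the noise. We know of no earlier reduction in total variation that is uniform over individual noise sequences.

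That a centered random input cancels arbitrary noise is known in linear regression and stochastic optimization; see [8] and [1], which builds on [13]. Proposition 2.4 adapts this device. The proof of Theorem 2.1 combines it with localization and testing in the manner of Le Cam [11] and Birgé [2], and with Huber's variational formula [10]. Theorem 2.2 then follows by the method of Pinsker [12].

We do not know whether Theorem 2.1 holds for balls in $H^J$ with any $J>n/2$, or what the sharp level is for noise that reacts to earlier samples.

## 3 Sample Error and Approximation Error

From now on $h$ is small, and all estimates are uniform in $f\in\mathcal F$ and $\varepsilon\in\mathcal N_\delta$. The positive constants $c,C$ do not depend on $h$. For matrices and tensors, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The formula for the relative entropy of normal laws shows that, if $\Sigma,\Sigma'\ge\eta\,\mathrm{Id}$, then
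$$\|\mathsf N(m,\Sigma)-\mathsf N(m',\Sigma')\|_{TV}\le C_\eta\big(|m-m'|+\|\Sigma-\Sigma'\|_{HS}\big),\tag{3.1}$$
with $C_\eta$ independent of the dimension.

The sample error is handled by a central limit theorem in growing dimension. Its proof uses a Stein expansion to all orders, as in [3].

**Lemma 3.1** *Let $X$ be a sum of at most $N$ independent centered vectors $X_i\in\mathbb R^D$ with $|X_i|\le\beta\le1$, and let $\Sigma$ be its covariance. Let $G$ be an independent standard normal vector and $\eta>0$. Then the law of $X+\sqrt\eta\,G$ is within*
$$C_\eta\big(\sqrt N\beta^2+\beta\|\Sigma\|_{HS}\big)$$
*of $\mathsf N(0,\Sigma+\eta\,\mathrm{Id})$ in total variation, where $C_\eta$ depends only on $\eta$.*

**Proof** For a Borel set $E$, the function $\varphi(x)=\mathbf P(x+\sqrt\eta\,G\in E)$ is entire. Bessel's inequality for Hermite polynomials gives $\|\nabla^j\varphi(x)\|_{HS}\le\sqrt{j!}\,\eta^{-j/2}$. Take an independent $G'\sim\mathsf N(0,\Sigma)$ and put $S_t=\sqrt tX+\sqrt{1-t}\,G'$. Gaussian integration by parts yields
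$$2\frac d{dt}\mathbf E\varphi(S_t)=t^{-1/2}\mathbf E\langle X,\nabla\varphi(S_t)\rangle-\mathbf E\langle\Sigma,\nabla^2\varphi(S_t)\rangle .$$

Let $\Xi_i=X_i'-X_i$, where the $X_i'$ are independent copies, and let $U_j=\sum_iX_i\otimes\Xi_i^{\otimes j}$. The vector $S_t+\sqrt t\,\Xi_i$ is independent of $X_i$, so $\mathbf E\langle X_i,\nabla\varphi(S_t+\sqrt t\,\Xi_i)\rangle=0$. Expand this identity at $S_t$ and sum over $i$ to get
$$-2\frac d{dt}\mathbf E\varphi(S_t)=\mathbf E\langle U_1+\Sigma,\nabla^2\varphi(S_t)\rangle+\sum_{j\ge2}\frac{t^{(j-1)/2}}{j!}\mathbf E\langle U_j,\nabla^{j+1}\varphi(S_t)\rangle .$$

Here $\mathbf EU_1=-\Sigma$, and independence gives $\mathbf E\|U_j-\mathbf EU_j\|_{HS}^2\le4^jN\beta^4$ for $j\ge1$. For $j\ge2$, with tildes denoting an independent copy of all variables,
$$\|\mathbf EU_j\|_{HS}^2=\sum_{i,l}\mathbf E\langle X_i,\tilde X_l\rangle\langle\Xi_i,\tilde\Xi_l\rangle^j\le4^{j-2}\beta^2\sum_{i,l}\mathbf E\langle\Xi_i,\tilde\Xi_l\rangle^2=4^{j-1}\beta^2\|\Sigma\|_{HS}^2 .$$
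The series $\sum_j2^j\sqrt{(j+1)!}\,\eta^{-(j+1)/2}/j!$ converges. Integration over $0<t<1$ completes the proof. ■

We next consider the errors caused by the discrete nodes and by truncating frequencies. Let $P_T$ be the orthogonal projection onto $\mathcal V_T$. Write
$$\bar v_i=\int v(t_i+\tau u)p(u)\,du,\qquad Z_i(v)=v(x_i)-\bar v_i,\qquad V_v(t)=\operatorname{Var}v(t+\tau\xi),$$
$$\mathcal E(v)=\sum_iV_v(t_i),\qquad \|v\|_*^2=N\int_{\mathbb T^n}V_v(t)\,dt=N\sum_k\gamma_kv_k^2 .$$
In this section $v_k$ denotes a coefficient of the function $v$. Put $\omega(T)=N\min\{1,\tau^2T^2\}$, so that $N\gamma_k\asymp\omega(|k|)$. We use the parameters
$$K=N^{\frac1{2n+1}},\qquad K_0=\min\big\{N^{\frac1{3n+2}},(N\tau^2)^{\frac1{3n}}\big\},\qquad R=K_0^{\frac n2+\frac14}.$$
Then $K_0\to\infty$, $K_0\le K$ and $\omega(K_0)=K_0^{3n+2}$.

**Lemma 3.2** (i) *Let $c_i$ be uniformly bounded real weights whose average on every block lies in $[c_-,c_+]$. Then*
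$$(c_--o(1))\|v\|_*^2\le\sum_ic_iV_v(t_i)\le(c_++o(1))\|v\|_*^2\qquad\forall v\in\mathcal V_K,$$
*where $o(1)$ is uniform in $v$ and depends on the weights only through their bound.*

(ii) *If $1\le T\le K$ and $w\in H^{n+1}$ contains only frequencies $|k|>T$, then*
$$\mathcal E(w)+\|w\|_*^2\le C\omega(T)T^{-2n-2}\|w\|_{H^{n+1}}^2 .$$

**Proof** Let $\ell=\Delta+2\sqrt n\,bh$. Since $K\sqrt h\to0$, condition (1.2) gives $\ell=o(\tau+1/K)$. Put $O_v(t)=\sup_{|t'-t|\le\ell}|V_v(t')-V_v(t)|$.

For a block $Q$, the set $\Omega_Q=\bigcup_{i\in Q}(hi+[0,h)^n)$ has measure $|Q|/N$. Each of its points is within $\ell$ of every $t_i$ with $i\in Q$. If $c_Q$ is the average weight on $Q$, it follows that
$$\Big|\sum_{i\in Q}c_iV_v(t_i)-c_QN\int_{\Omega_Q}V_v\Big|\le\max_i|c_i|\,N\int_{\Omega_Q}O_v .$$
So (i) follows once we prove
$$N\int O_v=o(1)\|v\|_*^2.\tag{3.2}$$
The bound for $\|w\|_*$ in (ii) is immediate from
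$$N\gamma_k\le C\omega(T)|k|^2/T^2,\qquad |k|>T.\tag{3.3}$$

*Case $\tau K\ge1$.* Here $\ell/\tau\to0$. Let $p^+(u)$ and $p^-(u)$ be the supremum and infimum of $p$ on the open ball of radius $2\ell/\tau$ about $u$. Writing the variance with two independent copies gives
$$O_v(t)\le\frac12\iint\big(v(t+\tau u)-v(t+\tau u')\big)^2\big\{p^+(u)p^+(u')-p^-(u)p^-(u')\big\}\,du\,du' .$$
For bounded $u,u'$, the integral of the square over $t$ is at most $C\|v\|_*^2/N$, by (1.1). Riemann integrability gives $\int p^\pm\to1$. Thus (3.2) holds for every continuous $v$. In particular $\mathcal E(w)\le2\|w\|_*^2$, which proves (ii).

*Case $\tau K<1$.* Here $\ell K\to0$. Let $F_v(t)=v(t+\tau\xi)-\mathbf Ev(t+\tau\xi)$, viewed as an element of the Hilbert space $L^2(p)$. Then $V_v(t)=\|F_v(t)\|^2$. For $v\in\mathcal V_K$, Taylor's series gives
$$\sup_{|u|\le\ell}\|F_v(t+u)-F_v(t)\|\le\sum_{\alpha\ne0}\frac{\ell^{|\alpha|}}{\alpha!}\|\partial^\alpha F_v(t)\| .$$
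By Parseval's identity, the $L^2(dt)$ norm of the right side is at most $(e^{2\pi nK\ell}-1)(\int V_v)^{1/2}$. The Schwarz inequality now yields (3.2).

For (ii), use the embedding of $H^n$ into the continuous functions on a ball of radius $\ell$. It gives, for $t\in hi+[0,h)^n$,
$$V_w(t_i)\le C\ell^{-n}\int_{|t'-t|\le\ell}\Big(\|F_w(t')\|^2+\ell^{2n}\sum_{|\alpha|=n}\|\partial^\alpha F_w(t')\|^2\Big)dt' .$$
Averaging over $t$ and summing over $i$, we obtain $\mathcal E(w)\le C\sum_kN\gamma_k(1+|\ell k|^{2n})w_k^2$. Since $\ell T\le1$, (ii) follows from (3.3). ■

Let $D=\dim\mathcal V_K\asymp K^n$, and define
$$Z_i=\big(Z_i(e_k)/\sqrt{N\gamma_k}\big)_{|k|\le K}\in\mathbb R^D,\qquad\Gamma_i=\mathbf EZ_iZ_i^{\mathsf T}.$$
Since $p$ has compact support, $|Z_i(e_k)|\le C\sqrt{\gamma_k}$. Together with Lemma 3.2, this gives
$$|Z_i|\le\beta:=C\sqrt{D/N},\qquad\Big\|\sum_i\Gamma_i-\mathrm{Id}\Big\|\to0.\tag{3.4}$$
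By the Schwarz inequality, any real random variables $\chi_i$ therefore satisfy
$$\Big|\sum_i\mathbf E(\chi_iZ_i)\Big|^2\le2\sum_i\mathbf E\chi_i^2.\tag{3.5}$$

We call $\tilde f\in\mathcal F$ a *pilot* for $f$ if $\|f-\tilde f\|_*\le2R$.

**Lemma 3.3** *Fix a pilot $\tilde f$ for $f$. Put*
$$r=f-\tilde f,\qquad\theta=\big(\sqrt{N\gamma_k}\,r_k\big)_{|k|\le K},\qquad d_i=Z_i(r),\qquad d_i^\circ=Z_i(P_Kr)=\langle Z_i,\theta\rangle .$$
*Then $|\theta|\le2R$, $\|r\|_\infty\to0$, and*
$$\sum_i\mathbf Ed_i^2\le CR^2,\qquad\sum_i\mathbf E(d_i-d_i^\circ)^2\le\frac CK,\qquad |d_i|,|d_i^\circ|\le\mu:=\frac{CK_0^{n+1/4}}{\sqrt N}.$$
*Moreover,*
$$R^2\le CD,\qquad \mu R+\mu^2\sqrt D+\beta R+D/\sqrt N\le CN^{-c}.\tag{3.6}$$

**Proof** The bound for $\theta$ is clear. Since $N\tau^2\ge K_0^{3n}$, we have $\|r\|_{L^2}^2\le CR^2/(N\tau^2)\to0$. Hence $\|r\|_\infty^2\le C\|r\|_{L^2}\|r\|_{H^{n+1}}\to0$. The two sums are bounded by Lemma 3.2, applied to $P_Kr$ and $r-P_Kr$, because $\omega(K)K^{-2n-2}\le1/K$.

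Both $|d_i|$ and $|d_i^\circ|$ are at most $C\sum_k\sqrt{\gamma_k}\,|r_k|$. The frequencies $|k|\le K_0$ contribute at most $CK_0^{n/2}R/\sqrt N$. By (3.3) and the Schwarz inequality, the others contribute at most
$$C\sqrt{\omega(K_0)/N}\;K_0^{-1}\Big(\sum_{|k|>K_0}|k|^{-2n}\Big)^{1/2}\le CK_0^n/\sqrt N .$$

Finally, $K_0^{3n+2}\le N$ gives $R^2\le N^{1/3}\le K^n$, $\mu R\le CN^{-1/(6n+4)}$ and $\mu^2\le CN^{-1/3}$. Also $D\le CN^{1/2-1/(4n+2)}$. These bounds imply (3.6). ■

A pilot can be computed from a small part of the sample, without moment conditions on the noise.

**Proposition 3.4** *Let $\delta\le1/4$ and $0<\rho<1$. Form $\mathcal I_0\subset\mathcal I$ by selecting each index independently with probability $\rho$. There is an estimator $\tilde f\in\mathcal F$, based only on $\{(x_i,y_i)\}_{i\in\mathcal I_0}$, which is a pilot for $f$ with probability $1-o(1)$.*

**Proof** By tightness, there is $M_0$ such that $\chi(u)=\min\{1,(M_0-|u|)_+\}$ has integral at least $3/4$ under every $\nu\in\mathcal P$. All block averages of $\chi(\varepsilon_i)$ are then at least $1/2$. By Hoeffding's inequality and $b/\log N\to\infty$, all block averages of $1_{\{i\in\mathcal I_0\}}\chi(\varepsilon_i)$ are at least $\rho/3$ with probability $1-o(1)$. Fix such an $\mathcal I_0$.

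Let $\mathcal G$ be a maximal $1$-separated subset of $P_{K_0}\mathcal F\subset\mathcal F$ in the norm $\|\cdot\|_*$. It lies in a ball of radius $C\sqrt{\omega(K_0)}$ in a space of dimension $O(K_0^n)$. Hence $\log|\mathcal G|\le CK_0^n\log K_0=o(R^2)$. By Lemma 3.2, some $g_f\in\mathcal G$ satisfies
$$\mathcal E(f-g_f)+\|f-g_f\|_*^2\le CK_0^n=o(R^2).\tag{3.7}$$
For $g,g'\in\mathcal G$ such that $v=g'-g$ has $\|v\|_*\ge R$, define
$$U(g,g')=\sum_{i\in\mathcal I_0}\arctan\big(y_i-g(x_i)\big)Z_i(v).$$

If $g=g_f$, then $|\mathbf EU|\le\mathcal E(f-g_f)^{1/2}\mathcal E(v)^{1/2}=o(\|v\|_*^2)$, since $\arctan$ is $1$-Lipschitz.

If $g'=g_f$, put $w=f-g=v+(f-g_f)$. Replacing $Z_i(v)$ by $Z_i(w)$ changes $\mathbf EU$ by $o(\|v\|_*^2)$, by (3.7). Since $\arctan$ is increasing and $\|w\|_\infty\le C$, there is a constant $c_1>0$ such that
$$\operatorname{Cov}\big(\arctan(\varepsilon_i+w(x_i)),\,w(x_i)\big)\ge c_1\chi(\varepsilon_i)V_w(t_i).$$
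Lemma 3.2(i) and (3.7) now give $\mathbf EU\ge3c_2\|v\|_*^2$, where $c_2=c_1\rho/10$.

The terms of $U$ are independent and bounded, with total variance at most $C\|v\|_*^2$. By Bernstein's inequality, $|U-\mathbf EU|\le c_2\|v\|_*^2/2$ except with probability $2e^{-cR^2}$. With probability $1-o(1)$ this holds for all pairs at once.

Let $\tilde f$ be the first $g\in\mathcal G$ such that $U(g,g')\le c_2\|g'-g\|_*^2$ whenever $\|g'-g\|_*\ge R$. If there is none, let $\tilde f=0$. On the above event, $g_f$ passes this test, and every $g$ with $\|g-g_f\|_*\ge R$ fails it. Thus $\|\tilde f-f\|_*\le R+o(R)$. ■

## 4 Deriving the Gaussian Model

**Proof of Theorem 2.1(a)** Huber's formula [10, Section 4.4] can be written as
$$I(\nu)=\sup_{\psi\in C_c^\infty(\mathbb R)}\int(2\psi'-\psi^2)\,d\nu .$$
The integral is concave in $\psi$, and affine and continuous in $\nu$. Since $\mathcal P$ is convex and compact, the minimax theorem provides $\psi\in C_c^\infty$ and $\lambda$ with
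$$\min_{\nu\in\mathcal P}\int(2\psi'-\psi^2)\,d\nu>\lambda>\kappa^{-2}.$$

Take $\delta$ and $\rho$ small, and select $\mathcal I_0$ as in Proposition 3.4. By Hoeffding's inequality, with probability $1-o(1)$ all block averages of $1_{\{i\notin\mathcal I_0\}}(2\psi'-\psi^2)(\varepsilon_i)$ exceed a fixed $\lambda'>\lambda$. Condition on $\mathcal I_0$ and on the sample indexed by it. We may assume that this inequality holds and that $\tilde f$ is a pilot. We use the notation of Lemma 3.3, and all sums over $i$ in this proof run over $i\notin\mathcal I_0$.

*Step 1: a covariance bound for every noise sequence.* The observable residuals are
$$u_i=y_i-\tilde f(x_i)=w_i+d_i,\qquad w_i=\varepsilon_i+\bar r_i,$$
where the $w_i$ are now deterministic. Define
$$A=\sum_i\psi'(w_i)\Gamma_i,\qquad B=\sum_i\psi(w_i)^2\Gamma_i .$$
Let $\hat A,\hat B$ be the same sums with $u_i$ in place of $w_i$. All four matrices have bounded norms.

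Both $u_i$ and $w_i$ differ from $\varepsilon_i$ by at most $\|r\|_\infty=o(1)$. Lemma 3.2(i) therefore gives
$$2A-B\ge\lambda\,\mathrm{Id},\qquad2\hat A-\hat B\ge\lambda\,\mathrm{Id}.\tag{4.1}$$
In particular $A,\hat A\ge\frac\lambda2\mathrm{Id}$. Moreover,
$$\Sigma:=A^{-1}BA^{-1}\le2A^{-1}-\lambda A^{-2}=\lambda^{-1}\big\{\mathrm{Id}-(\mathrm{Id}-\lambda A^{-1})^2\big\}\le\lambda^{-1}\mathrm{Id}.\tag{4.2}$$
The same bound holds for $\hat\Sigma=\hat A^{-1}\hat B\hat A^{-1}$.

*Step 2: linearization.* For $F=\psi'$ or $F=\psi^2$ we have $F(u_i)-F(w_i)=F'(w_i)d_i+O(\mu^2)$. The $d_i$ are independent and centered, so
$$\mathbf E\Big\|\sum_iF'(w_i)d_i\Gamma_i\Big\|_{HS}^2\le CR^2\beta^4 .$$
The remainders contribute $O(\mu^2)$ in operator norm, by (3.4) and $\Gamma_i\ge0$. By (3.6),
$$\|\hat A-A\|+\|\hat B-B\|=O_P(R\beta^2+\mu^2)=o_P(D^{-1/2}).\tag{4.3}$$
Consequently $\|\hat\Sigma-\Sigma\|_{HS}=o_P(1)$.

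Let $W=\sum_i\psi(u_i)Z_i$ and $W_0=\sum_i\psi(w_i)Z_i$. The vector $W_0$ is centered with covariance $B$. The difference $W-W_0$ is a sum of independent vectors with total variance at most $C\beta^2R^2=o(1)$. We also have
$$\psi(u_i)-\psi(w_i)=\psi'(w_i)\langle Z_i,\theta\rangle+O\big(|d_i-d_i^\circ|+\mu|d_i|\big).$$
So (3.5) and Lemma 3.3 give $|\mathbf E(W-W_0)-A\theta|\le C(K^{-1/2}+\mu R)=o(1)$. Thus $|W-W_0-A\theta|=o_P(1)$ and $|W|=O_P(\sqrt D)$. With (4.3), this yields
$$\big|\hat A^{-1}W-\theta-A^{-1}W_0\big|=o_P(1).\tag{4.4}$$

*Step 3: completing the covariance.* Draw an independent standard normal vector $G\in\mathbb R^D$ and set
$$\hat\theta=\hat A^{-1}W+(\kappa^2\mathrm{Id}-\hat\Sigma)^{1/2}G .$$
For data violating the second inequality in (4.1), set $\hat\theta=0$.

By (4.2), both $\kappa^2\mathrm{Id}-\hat\Sigma$ and $\kappa^2\mathrm{Id}-\Sigma$ are at least $\eta\,\mathrm{Id}$, where $\eta=\kappa^2-1/\lambda>0$. Apply (3.1) conditionally on the sample and use Step 2. It follows that the law of $\hat\theta$ is within $o(1)$ in total variation of the law of
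$$\theta+A^{-1}W_0+(\kappa^2\mathrm{Id}-\Sigma)^{1/2}G .$$
The summands of $A^{-1}W_0$ are bounded by $C\beta$, and its covariance satisfies $\|\Sigma\|_{HS}\le C\sqrt D$. By Lemma 3.1, the last law is within $CD/\sqrt N=o(1)$ of $\mathsf N(\theta,\kappa^2\mathrm{Id})$.

The kernel $\mathcal T_h$ outputs $Y_k=\tilde f_k+\hat\theta_k/\sqrt{N\gamma_k}$ for $|k|\le K$. For $|k|>K$ it outputs independent centered normal variables with variances $\kappa^2/(N\gamma_k)$. Omitting the means at these frequencies costs at most $\|f-P_Kf\|_*/\kappa\le CK^{-1/2}$ in total variation.

The conditional law of the output is therefore within $o(1)$ of $\mathbf Q_{f,\kappa}$. This measure does not depend on the conditioning, so (a) follows. ■

For the converse we choose noise that hides the local means $\bar r_i$. Only the centered quantities $Z_i(r)$ then remain visible.

**Proof of Theorem 2.1(b)** Choose $\nu\in\mathcal P$ and $\eta>0$ with $I(\nu)+3\eta<\kappa^{-2}$. In the bounded case, take the density $\cos^2(\pi u/(2M'))/M'$ on $[-M',M']$, with $M'<M$ close to $M$. Its Fisher information is $(\pi/M')^2$.

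*Step 1: a pilot.* Let $Y\sim\mathbf Q_{f,\kappa}$. By adding and subtracting suitable multiples of an independent copy of the Gaussian noise, we split $Y$ into independent observations
$$Y'\sim\mathbf Q_{f,\eta^{-1/2}},\qquad Y''\sim\mathbf Q_{f,\kappa_1},\qquad\kappa_1^{-2}=\kappa^{-2}-\eta .$$
Let $\tilde f$ be the point of the compact convex set $\mathcal F$ nearest to $\sum_{|k|\le K_0}Y_k'e_k$ in $\|\cdot\|_*$. Then $\mathbf E\|f-\tilde f\|_*^2\le CK_0^n$, so $\tilde f$ is a pilot with probability $1-o(1)$.

*Step 2: the noise.* Let $\Lambda=\log^2N$, and let $q$ be the convolution of $\nu$ with the logistic density $\Lambda e^{-\Lambda u}(1+e^{-\Lambda u})^{-2}$. By convexity, its Fisher information $I_q$ is at most $I(\nu)$. The logistic density passes on to $q$ the bounds $|q'|\le\Lambda q$ and $|q''|\le\Lambda^2q$. Hence $\psi=-q'/q$ satisfies $|\psi|\le\Lambda$ and $|\psi'|\le2\Lambda^2$.

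Take $\zeta_i$ with density $q$, independent of each other and of $\tilde f$, and put
$$\varepsilon_i=\zeta_i-\bar r_i,\qquad r=f-\tilde f .$$
This array does not involve the displacements. With probability $1-o(1)$, it differs uniformly by $o(1)$ from an i.i.d. array with law $\nu$. On any given block, the empirical distribution of that array is within $\delta/2$ of $\nu$ except with probability $e^{-cb}$, by the law of large numbers and the bounded differences inequality.

Thus $\varepsilon\in\mathcal N_\delta$ with probability $1-o(1)$. In the bounded case the same holds for the event $\varepsilon\in[-M,M]^{\mathcal I}$. Let $\varpi_{f,h}$ be the law of $\varepsilon$ conditioned on the relevant event. It suffices to simulate the sample for the unconditioned noise, namely
$$y_i=\tilde f(x_i)+u_i,\qquad u_i=\zeta_i+d_i .$$

The kernel $\mathcal S_h$ draws the $x_i$ itself. Condition on them and on $\tilde f$, and let $\Gamma=\sum_iZ_iZ_i^{\mathsf T}$. We have $\mathbf E\|\Gamma-\sum_i\Gamma_i\|_{HS}^2\le N\beta^4=o(1)$. By (3.4) and Lemma 3.3, we may therefore assume that $\tilde f$ is a pilot and that
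$$\|\Gamma-\mathrm{Id}\|=o(1),\qquad\sum_i(d_i-d_i^\circ)^2=o(1),\qquad\sum_i(d_i^\circ)^2=\theta^{\mathsf T}\Gamma\theta\le CR^2 .$$
It remains to simulate the product density $\prod_iq(u_i-d_i)$ from $Y''$.

*Step 3: an exponential family.* Squared Hellinger distances are subadditive over products. Replacing each $d_i$ by $d_i^\circ$ therefore costs at most $\frac14I_q\sum_i(d_i-d_i^\circ)^2=o(1)$ in squared Hellinger distance.

Define probability densities $q_d=q\,e^{d\psi-\Psi(d)}$, where $\Psi(d)$ is the normalizing constant. Uniformly in $u$,
$$q(u-d)=q(u)\exp\{d\psi(u)+O(\Lambda^2d^2)\}.$$
Hence $q(u-d)/q_d(u)=\exp O(\Lambda^2d^2)$. Replacing each $q(\cdot-d_i^\circ)$ by $q_{d_i^\circ}$ costs at most $C\Lambda^4\sum_i(d_i^\circ)^4\le C\Lambda^4\mu^2R^2=o(1)$.

So we may take the $u_i$ independent with densities $q_{\langle Z_i,\theta\rangle}$. Adjoin an independent vector $G\sim\mathsf N(\eta\theta,\eta\,\mathrm{Id})$, which will be discarded at the end. The pair $(u,G)$ forms an exponential family in $\theta$ with sufficient statistic
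$$W=\sum_i\psi(u_i)Z_i+G .$$
The conditional law of $u$ given $W$ does not depend on $\theta$. It is therefore enough to simulate $W$.

*Step 4: the law of $W$.* We have $\Psi'(0)=0$, $\Psi''(0)=I_q$ and $|\Psi'''|\le8\Lambda^3$. Under $q_d$, the variable $\psi(u)$ thus has mean $I_qd+O(\Lambda^3d^2)$ and variance $I_q+O(\Lambda^3|d|)$.

For real numbers $c_i$, the Schwarz inequality gives
$$\Big|\sum_ic_iZ_i\Big|^2\le\|\Gamma\|\sum_ic_i^2,\qquad\Big\|\sum_ic_iZ_iZ_i^{\mathsf T}\Big\|_{HS}^2\le\beta^2\|\Gamma\|\sum_ic_i^2 .$$
For the second bound, test against a matrix $X$ and use $\sum_i|XZ_i|^2\le\|\Gamma\|\,\|X\|_{HS}^2$. With $\Theta=I_q\Gamma+\eta\,\mathrm{Id}$, we obtain
$$|\mathbf EW-\Theta\theta|\le C\Lambda^3\mu R,\qquad\|\operatorname{Cov}W-\Theta\|_{HS}\le C\Lambda^3\beta R .$$
Both bounds tend to zero by (3.6). Lemma 3.1 applies with $2\Lambda\beta$ in place of $\beta$, and its error is $O(\Lambda^2D/\sqrt N)$. By (3.1), the law of $W$ is within $o(1)$ of $\mathsf N(\Theta\theta,\Theta)$.

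This normal law can be simulated exactly. The observable vector $(\sqrt{N\gamma_k}(Y_k''-\tilde f_k))_{|k|\le K}$ has law $\mathsf N(\theta,\kappa_1^2\mathrm{Id})$, and
$$\Theta\le(I(\nu)+2\eta)\,\mathrm{Id}\le\kappa_1^{-2}\mathrm{Id}.$$
Add to it an independent centered normal vector with covariance $\Theta^{-1}-\kappa_1^2\mathrm{Id}$, and multiply by $\Theta$. The kernel $\mathcal S_h$ takes the result as $W$, draws $u$ from its conditional law, and outputs $\{(x_i,\tilde f(x_i)+u_i)\}$. None of these operations uses $f$. ■

## 5 Deriving Convergence Rates

**Proof of Theorem 2.2** We begin with (c). Here $v_k$ again denotes the variances defined in Section 2. The minimizer $x$ in the definition of $\Pi_h$ satisfies
$$L^2x^2=\sum_kv_k\lambda_k(1-\lambda_k),\qquad\Pi_h=\sum_kv_k\lambda_k,\qquad\text{where }\lambda_k=(1-xa_k)_+.\tag{5.1}$$
Write $x=(2\pi T)^{s-J}$, so that $\lambda_k>0$ exactly when $|k|<T$. Since $v_k\asymp|k|^{2s}/\omega(|k|)$ and $\omega(1)\to\infty$, the first identity forces $T\to\infty$.

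For $|k|\le T$ we have $\omega(|k|)\ge\omega(T)|k|^2/T^2$. As $n+2s>2$, it follows that
$$\sum_{|k|\le T}v_k\le\frac{CT^{n+2s}}{\omega(T)},\qquad\max_{|k|\le T}v_k\le\frac{C\max\{T^2,T^{2s}\}}{\omega(T)}.\tag{5.2}$$
The frequencies $T/4\le|k|\le T/2$ show that both sums in (5.1) have exact order $T^{n+2s}/\omega(T)$. Therefore $\omega(T)\asymp T^{n+2J}$, which means $T\asymp1/\sigma$. We conclude that
$$\Pi_h\asymp x^2\asymp\sigma^{2(J-s)},\qquad\max_{|k|\le T}v_k=o(\Pi_h).\tag{5.3}$$

Now suppose that $\tau/h^{n/(n+2J)}\to\infty$, and fix a large number $a$. As in (5.2), the sum of $v_k$ over $|k|\le a/\tau$ is $O(\tau^{-n-2s}/N)=o(\Pi_h)$. For all other $k$, the number $\gamma_k\le1$ is as close to $1$ as we wish when $a$ is large. Inserting the white noise minimizer into the definition of $\Pi_h$ completes the proof of (c).

By Theorem 2.1, it suffices to prove (a) and (b) in the Gaussian model with $\rho=\kappa^2/\kappa_*^2$ slightly above and slightly below $1$, respectively. Put $\vartheta_k=|2\pi k|^sf_k$. These parameters satisfy $\sum_ka_k^2\vartheta_k^2\le L^2$ and are observed with variances $\rho v_k$.

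For (a), take $1<\rho<1+\eta$ and $\hat f_k=\lambda_kY_k$. The mean squared error is at most $L^2x^2+\rho\sum_kv_k\lambda_k^2\le\rho\Pi_h$. By (5.3), the norm of the error is a Lipschitz function of $(G_k)$ with constant $o(\Pi_h^{1/2})$. Gaussian concentration gives (a).

For (b), take $1-\eta<\rho<1$. Give the $\vartheta_k$ independent centered normal priors with variances $\rho v_k\lambda_k/(1-\lambda_k)$. By (5.1), $\sum_ka_k^2\vartheta_k^2$ has mean $\rho L^2$, and by (5.3) its variance tends to zero. So $f\in\mathcal F^J$ with prior probability $1-o(1)$.

The posterior is normal with variances $\rho v_k\lambda_k$. Their sum is $\rho\Pi_h$ and their maximum is $o(\Pi_h)$. By the inequalities of Anderson and Chebyshev, every ball of squared radius $(1-\eta)\Pi_h$ has posterior probability $o(1)$, uniformly in its center. This proves (b). ■

**Proof of Corollary 2.3** Sufficiency follows from Theorem 2.2 with $s=1$, $J=n+1$ and $b=\lceil h^{-1/3}\rceil$.

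Conversely, suppose that $N\tau^2$ stays bounded along a sequence. Let $f=ce_k$ with $|k|=1$, where $c$ is so small that $f\in\mathcal F$ and $\|f\|_\infty\le M/2$. Let the $\zeta_i$ be i.i.d. on $[-M/2,M/2]$ with finite Fisher information.

The zero function with noise $\zeta_i$ produces $y_i=\zeta_i$. The function $f$ with noise $\zeta_i-\bar f_i$ produces $y_i=\zeta_i+Z_i(f)$. Both noise arrays lie in $[-M,M]^{\mathcal I}$, and the squared Hellinger distance between the two samples is at most $Cc^2N\tau^2$. For a small fixed $c$, their total variation distance is at most $1/2$. No estimator can then be consistent at both functions. ■

**Proof of Proposition 2.4** We have $1/\sigma\le K$ and $\omega(1/\sigma)=\sigma^{-n-2J}$. Restrict $Z_i$ and $\Gamma_i$ to the coordinates $|k|\le1/\sigma$. In the basis $e_k/\sqrt{N\gamma_k}$, the function $f_{\mathbf z,\sigma}$ has coordinate vector $(\sum_i\Gamma_i)^{-1}\sum_iy_iZ_i$.

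The hypothesis gives $\mathbf E(y_iZ_i\mid\mathcal A_{i-1})=\mathbf E(Z_i(f)Z_i)$, which is deterministic. So $\sum_iy_iZ_i$ minus its mean is a sum of martingale differences. Its second moment is at most $M^2\sum_i\mathbf E|Z_i|^2\le C\sigma^{-n}$.

By (3.4), (3.5) and Lemma 3.2(ii), the bias satisfies
$$\|\mathbf Ef_{\mathbf z,\sigma}-P_{1/\sigma}f\|_*^2\le C\,\mathcal E(f-P_{1/\sigma}f)\le C\omega(1/\sigma)\sigma^{2J}=C\sigma^{-n}.$$
Hence $\mathbf E\|f_{\mathbf z,\sigma}-P_{1/\sigma}f\|_*^2\le C\sigma^{-n}$.

Since $s\ge1$, the function $T^{2s}/\omega(T)$ is nondecreasing. Therefore $\|v\|_{H^s}^2\le C\sigma^{n+2J-2s}\|v\|_*^2$ on $\mathcal V_{1/\sigma}$. Adding the truncation error $\|f-P_{1/\sigma}f\|_{H^s}^2\le C\sigma^{2(J-s)}$ gives the stated bound. ■
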